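\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\gR}{\gamma_{\mathtt R}}
\newcommand{\tX}{\tilde X}
\newcommand{\tY}{\tilde Y}

\title{Optimal alignments of related sequences:\\ a sharp condition for logarithmic non-uniqueness stretches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the optimal alignments, in the sense of the longest common subsequence (LCS), of two sequences obtained from a common i.i.d.\ ancestor by mutations and deletions. Lember, Matzinger and Vollmer proved, under an entropy condition, that the highest and lowest optimal alignments are logarithmically close. We replace their condition by the strictly weaker inequality $\gR>\gamma$, which says that the LCS grows faster than for independent sequences with the same letter distribution. Under this inequality, even the longest stretch on which the optimal alignment is not unique is at most logarithmic, as they conjectured. For sequences of fixed length a final part of relative size $O(\sqrt{\ln n/n})$ is left out, as in their theorem. When the length of the ancestor is fixed instead, nothing is left out, and the logarithmic order is exact unless the sequences are identical. In that setting $\gR>\gamma$ is also necessary for the bound on the stretch to hold with error probability $O(n^{-2})$.
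\end{abstract}

\section{Introduction}

Consider two strings $X=X_1\ldots X_n$ and $Y=Y_1\ldots Y_n$ over a finite alphabet $\mathcal A$. An \emph{alignment} is a set of pairs $(i_1,j_1),\ldots,(i_k,j_k)$, strictly increasing in both coordinates, with $X_{i_t}=Y_{j_t}$ for all $t$. The largest possible $k$ is the length $L_n$ of the \emph{longest common subsequence} (LCS), and alignments of this size are \emph{optimal}. For independent i.i.d.\ sequences, $L_n/n$ converges to the Chv\'atal--Sankoff constant $\gamma$ of the letter distribution \cite{CS}.

Among the optimal alignments there is a highest and a lowest one. Lember, Matzinger and Vollmer \cite{LMV} proposed the difference between these two \emph{extremal alignments} as a measure of homology, and the idea was tried on genes in \cite{HLM}. The difference can be measured by the Hausdorff distance, or by the longest stretch on which the two alignments have no pair in common.

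\medskip\noindent\textbf{Example.} For $X=\mathrm{GACT}$ and $Y=\mathrm{GCAT}$, the highest alignment is $\{(1,1),(2,3),(4,4)\}$ and the lowest is $\{(1,1),(3,2),(4,4)\}$. Their Hausdorff distance in the maximum norm is $1$. The non-uniqueness stretch from $(1,1)$ to $(4,4)$ has length $3$.
\medskip

We use the model of \cite{LMV}. Each letter of an i.i.d.\ ancestor sequence is mutated according to a fixed transition matrix, and is then kept with probability $p\in(0,1]$ and deleted otherwise. Doing this twice, independently, gives the \emph{related} sequences $X$ and $Y$. A pair $(i,j)$ is called related if $X_i$ and $Y_j$ come from the same ancestor letter. Both sequences are i.i.d., and $L_n/n$ converges to a constant $\gR$. We write $p_a=P(X_1=a)$, and $\gamma$ always refers to this distribution. \emph{Throughout, at least two letters have $p_a>0$.}

Put
\[
\bar p=\max_ap_a,\qquad p_o=\sum_ap_a^2,\qquad q=1-\min_ap_a,\qquad \rho=\frac{p_o\bar q}{\bar pq},
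\]
where $1-\bar q$ is the smallest conditional probability of a letter of $X$ given a related letter of $Y$. With $H_2$ the binary entropy, let
\[
F(x)=x\log_2\bar p+(1-x)\log_2(q\bar q)+\bigl(x\wedge(1-x)\bigr)\log_2(\rho\vee1)+2H_2(x).
\]
The main theorem of \cite{LMV} assumes
\begin{equation}\label{old}
F(\gR)<0
\end{equation}
and concludes that a restricted Hausdorff distance between the extremal alignments exceeds $C\ln n$ with probability at most $Dn^{-2}$. Logarithmic growth of the non-uniqueness stretch is conjectured there on the basis of simulations. In the present paper we replace \eqref{old} by
\begin{equation}\label{new}
\gR>\gamma,
\end{equation}
prove the bound on the stretch, and show that for this bound \eqref{new} cannot be weakened.

Besides \cite{LMV}, the closest rigorous result that we know is due to Ganesh and Sy \cite{GS}. For the edit distance between a random binary string and a copy with sufficiently small mutation rates, they show that an optimal alignment stays within $O(\ln n)$ of the true one. Both papers compare the probability of an individual alignment with the number of alignments, which requires strong similarity. Hauser and Matzinger \cite{HM} study local uniqueness for alignments with few gaps. The view of similarity detection as localization of a directed path at the evolutionary path is due to Hwa and L\"assig \cite{HL}, who argue non-rigorously. A competition between a planted alignment and the LCS of independent words also appears in Bukh and Hogenson \cite{BH}.

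\subsection{The organization of the paper and the main results}

\subsubsection{Preliminary results}

Section~\ref{sec:pre} contains deterministic facts about alignments, and Section~\ref{sec:ind} recalls the mean LCS function of independent sequences. In Section~\ref{sec:rel} we show that alignments which keep away from the related pairs do no better than alignments of independent sequences. We also show that $\gR\ge\gamma$ always holds and that \eqref{old} implies \eqref{new}.

The converse implication is false. For uniform binary letters, \eqref{old} forces $\gR>0.866$, whereas $\gamma<0.827$ \cite{Lueker}, and every value of $\gR$ in between occurs (Corollary~\ref{cor:compare}).

\subsubsection{Non-uniqueness stretches and the main results}

\paragraph{Definitions.} Distances are taken in the maximum norm. A \emph{uniqueness point} is a pair that belongs to every optimal alignment, or equivalently to both extremal ones. For strings of lengths $n_x$ and $n_y$, list the uniqueness points in increasing order, with $(0,0)$ added at the beginning and $(n_x+1,n_y+1)$ at the end. The \emph{maximal non-uniqueness stretch} $s$ is the largest distance between consecutive points of this list. The Hausdorff distance between the extremal alignments is denoted by $h$, with $h=0$ if they are empty.

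For strings of length $n$ and a number $\alpha_n>0$, call a point \emph{early} if its first coordinate is at most $n(1-\alpha_n)$. We use three restricted quantities, of which the first two are those of \cite{LMV}.
\begin{itemize}
\item $h_o$ is the largest distance from an early pair of one extremal alignment to the other extremal alignment.
\item $v_o$ is the largest vertical distance over $[0,n(1-\alpha_n)]$ between the extremal alignment graphs, that is, the piecewise linear curves through the origin and the aligned pairs.
\item $s_o$ is the largest distance from an early point of the above list to its successor.
\end{itemize}

\paragraph{Sequences with fixed length.} Here $X$ and $Y$ are the first $n$ letters of two related sequences. The following theorem contains Theorems 1.1 and 1.2 of \cite{LMV}.

\begin{theorem}\label{main1}
Assume $\gR>\gamma$. For every $\beta>0$ there are constants $M,C,D<\infty$ such that, with $\alpha_n=M\sqrt{\ln n/n}$ and for all large $n$,
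\[
P(h_o\vee v_o\vee s_o>C\ln n)\le Dn^{-\beta}.
\]
Moreover, with probability at least $1-Dn^{-\beta}$, every early pair of every optimal alignment is within $C\ln n$ of a related pair.
\end{theorem}

When $p<1$, the theorem becomes false if $s_o$ is replaced by $s$ (Proposition~\ref{prop:end}).

\paragraph{Sequences with random length.} Now $X$ and $Y$ consist of all surviving descendants of the first $m$ ancestor letters, so their expected length is $n=pm$. We write $s_m$ and $h_m$ for $s$ and $h$ in this setting. The next theorem contains Theorem 1.3 of \cite{LMV} and adds a lower bound of the same order.

\begin{theorem}\label{main2}
Assume $\gR>\gamma$. For every $\beta>0$ there are $C,D<\infty$ such that, for all large $m$,
\[
P(h_m\vee s_m>C\ln m)\le Dm^{-\beta}.
\]
If the two sequences are not almost surely identical, then there is also $c>0$ such that $P(h_m<c\ln m)\le Dm^{-\beta}$ for all large $m$.
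\end{theorem}

\begin{theorem}\label{main3}
Assume $\gR=\gamma$. Then, for every $C<\infty$ and $\beta>0$,
\[
\limsup_{m\to\infty}\ m^{1+\beta}P(s_m>C\ln m)=\infty .
\]
\end{theorem}

Since $\gR\ge\gamma$, these two theorems give a characterization.

\begin{corollary}
There is a constant $C$ with $P(s_m>C\ln m)=O(m^{-2})$ if and only if $\gR>\gamma$.
\end{corollary}

Necessity is proved for the stretch only. We do not prove it for the Hausdorff distance alone, and we do not decide the conjecture of \cite{LMV} that $h_o$ can be replaced by $h$ for fixed lengths. Nor do we decide whether $\gR>\gamma$ whenever $X$ and $Y$ are dependent.

Theorems \ref{main1} and \ref{main2} are proved in Section~\ref{sec:main}. A comparison with independent sequences shows that optimal alignments are near the related pairs at most places. An unmutated segment at such a place then forces all of them through one pair. Inserting such a segment is a local modification in the spirit of van den Berg and Kesten \cite{BK}. Theorem~\ref{main3} is proved in Section~\ref{sec:nec}. If stretches were short, uniqueness points would be insensitive to distant changes. When $\gR=\gamma$, a few duplicated segments are enough to contradict this.

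\section{Preliminaries}\label{sec:pre}

It is convenient to keep a deleted letter in place as a blank $*$, which cannot be aligned with anything. Let $(\tX_k)_{k\in\mathbb Z}$ and $(\tY_k)_{k\in\mathbb Z}$ take values in $\mathcal A\cup\{*\}$. We call the indices \emph{sites}, and intervals of sites are intervals of integers.

For $u\le v$ in $\mathbb Z^2$ (coordinatewise), an alignment from $u$ to $v$ is a strictly increasing chain of pairs $(i,j)\in(u_1,v_1]\times(u_2,v_2]$ with $\tX_i=\tY_j\ne*$. Let $L(u,v)$ be the largest size of such a chain, and let $L[a,b]=L((a,a),(b,b))$. Changing one symbol changes $L(u,v)$ by at most one, and
\begin{equation}\label{lip}
|L(u,v)-L(u',v')|\le\|u-u'\|_1+\|v-v'\|_1 .
\end{equation}
Removing the blanks identifies these alignments with those of the underlying words. It does not increase distances between pairs.

An alignment can be traced by a lattice path from $u$ to $v$ with steps $(1,0)$, $(0,1)$ and $(1,1)$, whose diagonal steps end exactly at the aligned pairs. If the alignment is optimal, we call the path a \emph{geodesic}. Parts of geodesics are geodesics. We have $L(u,v)\ge L(u,y)+L(y,v)$ for $u\le y\le v$, with equality if $y$ is on a geodesic.

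\subsection*{Extremal alignments and uniqueness points}

Among the $t$th pairs of all optimal alignments, that of the highest alignment has the smallest first and the largest second coordinate. The opposite holds for the lowest alignment. This is \cite[Proposition 2.1]{LMV} and the discussion after it. A pair has the same rank in all optimal alignments containing it, so the two descriptions of uniqueness points given above agree.

By the optimal alignments and uniqueness points \emph{of an interval} $A=(a,b]$ we mean those from $(a,a)$ to $(b,b)$. Add $(a,a)$ and $(b+1,b+1)$ to the list of uniqueness points. We call $A$ \emph{$w$-good} if consecutive points of this list are at distance at most $w$.

\begin{lemma}\label{lem:end}
Let the interval $A'$ be obtained from the interval $A$ by adding one site $e$, and let both be $w$-good. Let $z\in A^2$ have both coordinates at distance more than $w$ from $e$. Then $z$ is a uniqueness point of $A$ if and only if it is a uniqueness point of $A'$.
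\end{lemma}

\begin{proof}
By reflection we may take $A=(a,b]$ and $e=b+1$. There are optimal alignments $\pi$ of $A$ and $\pi'$ of $A'$ such that $\pi$ is either $\pi'$ or $\pi'$ without its last pair. Indeed, if $L[a,b+1]=L[a,b]$, take any optimal $\pi$ and put $\pi'=\pi$. Otherwise take any optimal $\pi'$ and remove its last pair, the only one that can use $e$.

Suppose that $z$ is a uniqueness point of one of the intervals. Let $\chi$ be an optimal alignment of the other interval, and let $y$ be the last uniqueness point of that other interval. By goodness, $y$ exists and exceeds $z$ in both coordinates. It belongs to both $\chi$ and $\pi'$.

The parts of $\chi$ and $\pi'$ before $y$ are both optimal from $(a,a)$ to $y-(1,1)$, and the latter is also an initial part of $\pi$. Substitute the former for the latter in $\pi$ and in $\pi'$. Both remain optimal, so at least one of them contains $z$. Since $z$ precedes $y$, it lies in the substituted part. Hence $z\in\chi$.
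\end{proof}

\section{Independent sequences}\label{sec:ind}

Let $\mu(a)=pp_a$ for $a\in\mathcal A$, and $\mu(*)=1-p$. In this section only, all $\tX_k$ and $\tY_k$ are independent with law $\mu$. The following facts are standard consequences of superadditivity, symmetry and \eqref{lip}. For $x\in[0,\infty)^2$,
\[
T^{-1}L(0,\lfloor Tx\rfloor)\longrightarrow\varphi(x)\qquad\text{in }L^1 .
\]
The deterministic function $\varphi$ is symmetric, nondecreasing, $1$-Lipschitz in each coordinate, positively homogeneous and superadditive, and therefore concave. Also $EL(0,x)\le\varphi(x)$ for integer $x$. By the law of large numbers for the number of blanks,
\[
\lambda_0:=\varphi(1,1)=p\gamma .
\]

The function $\psi(\tau)=\lambda_0-\varphi(1-\tau,1+\tau)$ on $[-1,1]$ is even and convex, with $\psi(0)=0$ and $\psi(1)=\lambda_0$. Put
\[
\sigma=\lim_{\tau\downarrow0}\psi(\tau)/\tau\in[0,1].
\]
Then $\psi(\tau)\ge\sigma|\tau|$, and homogeneity gives
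\begin{equation}\label{support}
\varphi(x)\le\frac{\lambda_0}2(x_1+x_2)-\frac\sigma2|x_1-x_2| .
\end{equation}
We shall not need to know whether $\sigma=0$.

Finally, Theorem 3.1 of \cite{LMV} states that
\begin{equation}\label{F0}
F_0(\gamma)\ge0,\qquad\text{where } F_0(x)=x\log_2p_o+2(1-x)\log_2q+2H_2(x).
\end{equation}
Since $F_0(1)=\log_2p_o<0$, this includes the fact that $\gamma<1$.

\section{Related sequences: definition and basic estimates}\label{sec:rel}

\subsection{The model in ancestor coordinates}

Let $(Z_k)_{k\in\mathbb Z}$ be the ancestor sequence. Let $\tX_k$ and $\tY_k$ be the two descendants of $Z_k$, with $*$ in case of deletion. The variables $U_k=(\tX_k,\tY_k)$ are i.i.d. The sequences $X$ and $Y$ consist of the non-blank symbols at the positive sites, and we write $a^x(i)$ and $a^y(j)$ for the sites of $X_i$ and $Y_j$. In these coordinates the related pairs lie on the diagonal. The problem with random lengths runs from $(0,0)$ to $(m,m)$, and the problem with fixed length runs from $(0,0)$ to $(a^x(n),a^y(n))$.

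Given $Z_k$, the symbols $\tX_k$ and $\tY_k$ are independent and identically distributed. Hence both have law $\mu$, the law of $U_k$ is invariant under swapping the coordinates, and
\begin{equation}\label{diag}
P(U_k=(a,a))\ge\mu(a)^2,\qquad a\in\mathcal A\cup\{*\}.
\end{equation}
We call a value of $U_k$ \emph{possible} if it has positive probability, and let $\kappa\in(0,1)$ be the smallest such probability. By the subadditive ergodic theorem, $L[0,T]/T$ converges almost surely and in $L^1$ to a constant $\lambda$. By \eqref{lip} and the law of large numbers, $\lambda=p\gR$.

\subsection{Limits and a large deviation inequality}

Let $L^{>t}(u,v)$ be the largest size of an alignment from $u$ to $v$ all of whose pairs satisfy $|i-j|>t$.

\begin{lemma}\label{lem:far}
For every $\varepsilon\in(0,1)$ there is $c>0$ such that the following holds for all large $T$ and every $k$. With probability at least $1-e^{-cT}$,
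\[
L^{>\varepsilon T}(u,v)\le\varphi(v-u)+\varepsilon T\qquad\text{for all }u\le v\text{ in }[k-2T,k+2T]^2 .
\]
This is true, uniformly, under every law for which the $U_i$ are independent and their coordinates have law $\mu$.
\end{lemma}

\begin{proof}
Let $N=\lceil8/\varepsilon\rceil$. For intervals $I,J\subset(k-2T,k+2T]$, the words $(\tX_i)_{i\in I}$ and $(\tY_j)_{j\in J\setminus I}$ are independent i.i.d.\ words. The length of their LCS has mean at most $\varphi(|I|,|J|)$. By McDiarmid's inequality \cite{McD}, it exceeds $\varphi(|I|,|J|)+\varepsilon T/N$ with probability at most $\exp(-\varepsilon^2T/(4N^2))$. There are at most $(4T+1)^4$ choices of $(I,J)$, so we may suppose that this happens for none.

Take an alignment counted by $L^{>\varepsilon T}(u,v)$. Cut a path tracing it into at most $N$ pieces of horizontal width at most $\varepsilon T$. If a piece spans $I\times J$, then each of its pairs has $j\notin I$. So the piece has at most $\varphi(|I|,|J|)+\varepsilon T/N$ pairs. Now add these bounds and use the superadditivity of $\varphi$.
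\end{proof}

We write $o_P(T)$ for a quantity whose ratio to $T$ tends to zero in probability.

\begin{lemma}\label{lem:lln}
We always have $\gR\ge\gamma$. If $\gR=\gamma$, then
\begin{equation}\label{lln}
\max_{u\le v\text{ in }[0,T]^2}|L(u,v)-\varphi(v-u)|=o_P(T).
\end{equation}
\end{lemma}

\begin{proof}
Fix $x\le y$ in $[0,1]^2$ such that the segment from $x$ to $y$ is not contained in the diagonal. Cut it into $N$ equal pieces. The number of pieces whose two coordinate projections intersect is bounded independently of $N$. After scaling by $T$, each other piece compares two independent words and contributes $T\varphi(y-x)/N+o_P(T)$. Letting $N\to\infty$, we get
\[
L(\lfloor Tx\rfloor,\lfloor Ty\rfloor)\ge T\varphi(y-x)-o_P(T).
\]
A finite net and \eqref{lip} give $L(u,v)\ge\varphi(v-u)-o_P(T)$ uniformly in $u\le v$. In particular $\lambda\ge\lambda_0$.

Now let $\lambda=\lambda_0$. Again by a finite net, $L[a,b]=\lambda_0(b-a)+o_P(T)$ uniformly in $0\le a\le b\le T$. Fix $\varepsilon$ and take an optimal alignment from $u$ to $v$. If it has no pair with $|i-j|\le\varepsilon T$, apply Lemma~\ref{lem:far}. Otherwise let $z+(1,1)$ and $z'$ be the first and last such pairs. Then
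\[
L(u,v)\le L^{>\varepsilon T}(u,z)+L(z,z')+L^{>\varepsilon T}(z',v),
\]
and
\[
L(z,z')\le L[z_1,z_1']+2\varepsilon T\le\varphi(z'-z)+4\varepsilon T+o_P(T).
\]
By Lemma~\ref{lem:far} and superadditivity, $L(u,v)\le\varphi(v-u)+6\varepsilon T+o_P(T)$ uniformly. Since $\varepsilon$ is arbitrary, \eqref{lln} follows.
\end{proof}

\begin{corollary}\label{cor:compare}
Condition \eqref{old} implies \eqref{new}, but not conversely.
\end{corollary}

\begin{proof}
Since $\bar p\ge p_o$ and $\bar q\ge q$, we have $F\ge F_0$. Thus $F(\gamma)\ge0$ by \eqref{F0}, and \eqref{old} excludes $\gR=\gamma$. Lemma~\ref{lem:lln} gives $\gR>\gamma$.

For the second claim, take uniform binary ancestors and $p=1$, and let the mutation flip a letter with probability $\varepsilon\in[0,1/2]$. By coupling, $\gR$ is $2$-Lipschitz in $\varepsilon$. It equals $1$ at $\varepsilon=0$ and $\gamma$ at $\varepsilon=1/2$, so it takes all values in $[\gamma,1]$. Here $F_0(x)=x-2+2H_2(x)$ is concave and $F_0(0.866)>0$, while $\gamma\le0.826280$ by \cite{Lueker}. Hence \eqref{old} fails whenever $\gR$ lies in the nonempty interval $(\gamma,0.866]$.
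\end{proof}

\section{Proofs of the main results for $\gR>\gamma$}\label{sec:main}

In this section $\gR>\gamma$, and we put $\delta=(\lambda-\lambda_0)/8\in(0,1/8]$.

\subsection{The location of the geodesics: $E$-events}

For $k\in\mathbb Z$ and an integer $T\ge1$, let $E(k,T)$ be the event that
\begin{align}
L[a,a+T]&\ge(\lambda-\delta)T&&\text{for all }k-T\le a\le k,\label{E1}\\
L^{>\delta^2T}(u,v)&\le\varphi(v-u)+\delta T&&\text{for all }u\le v\text{ in }[k-2T,k+2T]^2.\label{E2}
\end{align}
It depends only on the sites in its \emph{window} $(k-2T,k+2T]$. Define the double cone
\[
\mathcal C_k=\{y\in\mathbb Z^2:|y_2-y_1|\le\delta|y_1-k|\}.
\]

\begin{lemma}\label{lem:cone}
Let $K\ge1/\delta$, and suppose that $E(k,T)$ holds for all $T\ge K$. If a geodesic has both endpoints in $\mathcal C_k$, then each of its vertices $y$ with $y_1=k$ satisfies $|y_2-k|\le2K$.
\end{lemma}

\begin{proof}
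We may assume $y\notin\mathcal C_k$. Let $u$ be the last vertex before $y$ that lies in $\mathcal C_k$, and $v$ the first such vertex after $y$. Put $T=v_1-u_1$. Since $u_1\le k\le v_1$,
\[
|u_2-u_1|+|v_2-v_1|\le\delta T .
\]
So $u,y,v\in[k-2T,k+2T]^2$, and it suffices to show that $T<K$.

Suppose $T\ge K$. By \eqref{E1} and \eqref{lip},
\[
L(u,v)\ge(\lambda-2\delta)T=(\lambda_0+6\delta)T .
\]
All pairs aligned by the geodesic between $u$ and $v$, except possibly $v$, lie outside $\mathcal C_k$. At most $2\delta T+1$ of them have $|i-k|\le\delta T$, and the others have $|i-j|>\delta^2T$. By \eqref{E2} and \eqref{support},
\[
L(u,v)\le\frac{\lambda_0}2(2T+\delta T)+\delta T+2\delta T+2\le(\lambda_0+3.5\,\delta)T+2 .
\]
The two bounds contradict $T\ge1/\delta$.
\end{proof}

We need the $E$-events to stay likely after two kinds of modification. To \emph{copy} an interval means to replace $U_i$ on it by $(W_i,W_i)$, where the $W_i$ are new independent symbols with law $\mu$. To \emph{prescribe} a site means to replace $U_i$ by a fixed value.

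\begin{lemma}\label{lem:E}
There are $c_0>0$ and an integer $C_0\ge1/\delta$ with the following property. Let $r\ge1$, and let the law $Q$ arise from $P$ by copying one interval, possibly empty, and then prescribing at most $r$ sites. Then
\[
Q(E(k,T)^c)\le e^{-c_0T}\qquad\text{for all }k\text{ and all }T\ge C_0r .
\]
\end{lemma}

\begin{proof}
If $C_0\ge4/\delta$, prescribing changes the left sides of \eqref{E1} and \eqref{E2} by at most $2r\le\delta T/2$. It therefore suffices to prove both inequalities before prescribing, with the error term $\delta T$ replaced by $\delta T/2$. For \eqref{E2} this is Lemma~\ref{lem:far} with $\varepsilon=\delta^2$, because copying preserves the marginal laws.

For \eqref{E1}, fix $B$ with $EL[0,B]\ge(\lambda-\delta/4)B$. The interval $(a,a+T]$ contains at least $T/B-3$ disjoint blocks of $B$ sites, each lying entirely inside or entirely outside the copied interval. The LCS lengths of these blocks are independent and lie in $[0,B]$. Each has mean at least $(\lambda-\delta/4)B$, since a copied block has mean $pB\ge EL[0,B]$. Their sum is at most $L[a,a+T]$. Hoeffding's inequality and a union bound over $a$ finish the proof.
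\end{proof}

Increasing $C_0$, we may assume that $\sum_{T\ge C_0}e^{-c_0T}\le1/16$.

\subsection{All optimal alignments share a related pair}

\subsubsection{The key lemma}

Let $\xi=(\xi_1,\ldots,\xi_r)$ be a string of possible values. Put $K=C_0r$ and $R=C_1K$, where the integer $C_1$ is chosen below. Given a site $x$, call $(x-R,x]$ and $(x+r,x+r+R]$ the \emph{flanks}, and call $x-R$, $x$, $x+r$, $x+r+R$ the \emph{marks}.

A flank is \emph{rigid} if $\tX_i=\tY_i$ throughout it, and every alignment of the flank with at least $\nu-8K$ pairs contains a related pair. Here $\nu$ is the number of its non-blank sites. For $K\le T_0\le\infty$, let $G(x,\xi,T_0)$ be the event that
\begin{enumerate}
\item $U_{x+i}=\xi_i$ for $1\le i\le r$;
\item both flanks are rigid;
\item $E(k,T)$ holds for every mark $k$ and all integers $T$ with $K\le T\le T_0$.
\end{enumerate}
For finite $T_0$, this event depends only on the sites in the \emph{cell}
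\[
(x-R-2T_0,\ x+r+R+2T_0].
\]

We call endpoints $u\le v$ \emph{admissible} for $(a,b]$ if $u_1\le a$, $v_1\ge b$, and $u,v\in\mathcal C_k$ for all $a\le k\le b$. They are then admissible for every subinterval.

\begin{lemma}\label{lem:key}
There are constants $C_1,C_2$, independent of $r$ and $\xi$, such that
\[
P(G(x,\xi,\infty))\ge e^{-C_2r}.
\]
On this event, every optimal alignment whose endpoints are admissible for $(x-R,x+r+R]$ has a related pair in each flank.
\end{lemma}

\begin{proof}
Let $Q$ be obtained by copying $(x-R,x+r+R]$ and then prescribing $\xi$ on $(x,x+r]$. By \eqref{diag}, only possible values occur under $Q$. Hence $P\ge\kappa^{2R+r}Q$. By Lemma~\ref{lem:E}, condition 3 fails with $Q$-probability at most $1/4$.

Consider one flank under $Q$. We have $\nu\ge pR/2$ except with probability $e^{-p^2R/2}$. Condition on the positions of the blanks, with $\nu\ge pR/2>8K$. If the flank is not rigid, it has an alignment with exactly $\nu-8K$ pairs, none related. There are at most $\binom{\nu}{8K}^2\le(eC_1/8)^{16K}$ candidates.

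In each candidate, at least half of the pairs lie on the same side of the diagonal, and the larger coordinates of these pairs are distinct. Reveal the letters from left to right. At each of these coordinates the letter must equal a specified earlier letter, which has conditional probability at most $\bar p$. Thus the flank fails to be rigid with probability at most
\[
e^{-p^2C_1K/2}+\Bigl[(eC_1/8)^{16}\,\bar p^{\,pC_1/4-4}\Bigr]^K .
\]
As $\bar p<1$, this is at most $1/8$ for all $K\ge1$ if $C_1$ is large. So $Q(G(x,\xi,\infty))\ge1/2$, and the first claim follows.

For the second claim, trace the alignment by a geodesic. Choose vertices $y,y'$ on it whose first coordinates are the two marks of a flank. By Lemma~\ref{lem:cone}, $|y_2-y_1|\le2K$ and $|y'_2-y'_1|\le2K$. By \eqref{lip}, the geodesic aligns at least $\nu-4K$ pairs between $y$ and $y'$. At most $4K$ of them have their second coordinate outside the flank. By rigidity, one of the others is related.
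\end{proof}

\subsubsection{Applying Lemma \ref{lem:key} repeatedly}

A site $i$ of an interval $I$ is a \emph{pivot of $I$} if $(i,i)$ belongs to every optimal alignment whose endpoints are admissible for $I$.

\begin{proposition}\label{prop:pivot}
There are $c_1>0$ and $D_1<\infty$ such that an interval of $\ell$ sites has no pivot with probability at most $D_1e^{-c_1\ell}$.
\end{proposition}

\begin{proof}
Take $r=1$ and $\xi_1=(a,a)$, where $p_a>0$. Suppose that $G(x,\xi,\infty)$ holds and that both flanks lie in the interval. Between the two related pairs given by Lemma~\ref{lem:key}, the words $\tX$ and $\tY$ coincide. Their only optimal alignment there matches every letter with itself. Hence $x+1$ is a pivot.

Put $\theta=e^{-C_2}$, and let $T_0\ge K$ be a large constant. Place $N=\lfloor\ell/(2R+1+4T_0)\rfloor$ disjoint cells in the interval. The corresponding events $G(x,\xi,T_0)$ are independent, and each has probability at least $\theta$, whatever $T_0$ is. So at least $\theta N/2$ of them occur, except with probability $e^{-\theta^2N/2}$.

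Call a cell \emph{spoiled} if $E(k,T)$ fails for one of its marks $k$ and some $T>T_0$. If a cell satisfies $G(x,\xi,T_0)$ and is not spoiled, it contains a pivot. It remains to bound the probability that at least $\theta N/2$ cells are spoiled.

In that case choose one failing event for each spoiled cell. Its window covers at least $4T_0$ sites of that cell, so the union of the windows has at least $2\theta T_0N$ sites. Any finite family of intervals has a disjoint subfamily covering at least half of its union. We obtain failing events $E(k_i,T_i)$ with disjoint windows, $T_i>T_0$ and $\sum_iT_i\ge\theta T_0N/4$.

Events with disjoint windows are independent, and each of the $4N$ marks is used at most once. Summing over all such families and using Lemma~\ref{lem:E}, we bound the probability by
\[
e^{-c_0\theta T_0N/8}\Bigl(1+\sum_{T>T_0}e^{-c_0T/2}\Bigr)^{4N}.
\]
Since $\theta$ does not depend on $T_0$, this is at most $e^{-N}$ when $T_0$ is large enough.
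\end{proof}

\subsection{Proof of Theorem \ref{main1}}

Let $b_n=M_1\sqrt{n\ln n}$ and $\ell=\lceil M_2\ln n\rceil$, and put
\[
m'=\lfloor n/p-b_n-2b_n/\delta\rfloor .
\]
For large $M_1$ and $M_2$, Hoeffding's inequality and Proposition~\ref{prop:pivot} show that the following statements hold together with probability $1-O(n^{-\beta})$:
\begin{enumerate}
\item[(a)] $a^x(n)$ and $a^y(n)$ are within $b_n$ of $n/p$;
\item[(b)] at least $p(m'-\ell)-b_n$ letters of $X$ come from sites in $(0,m'-\ell]$;
\item[(c)] every interval of $\ell$ sites in $(0,m']$ has a pivot.
\end{enumerate}
Assume that they hold. By (a), the endpoints $(0,0)$ and $(a^x(n),a^y(n))$ are admissible for $(0,m']$. So every pivot in (c) gives a related uniqueness point. By (b), if $M$ is large enough, then $a^x(i)\le m'-\ell$ for all $i\le n(1-\alpha_n)$.

Let $k_0=0$, and let $k_1<k_2<\cdots$ be the sites of the related uniqueness points. Whenever $k_t\le m'-\ell$, (c) shows that $k_{t+1}$ exists and $k_{t+1}-k_t\le\ell$. Between its pairs at $k_t$ and $k_{t+1}$, every optimal alignment stays in $[k_t,k_{t+1}]^2$.

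Now remove the blanks. We obtain a chain of rectangles with sides at most $\ell$, which starts at the origin and reaches beyond the first coordinate $n(1-\alpha_n)$. Over this range the chain contains all optimal alignments and their graphs. The upper right corner of each rectangle is a related pair common to all optimal alignments. Hence $h_o\vee v_o\vee s_o\le\ell$, and every early aligned pair is within $\ell$ of a related pair. \qed

\subsection{Proof of Theorem \ref{main2}}

The endpoints $(0,0)$ and $(m,m)$ are admissible for $(0,m]$. For $\ell\le m$, Proposition~\ref{prop:pivot} shows that, except with probability $D_1me^{-c_1\ell}$, every interval of $\ell$ sites in $(0,m]$ carries a related uniqueness point. As above, this gives $h_m\vee s_m\le\ell$. Taking $\ell$ to be a large multiple of $\ln m$ proves the upper bound.

For the lower bound, let $d=\lfloor\ln m/(8C_2)\rfloor$. We claim that for some letters $a\ne b$ there is a string $\xi$ of $r\le4d$ possible values whose two words, without blanks, are $a^db^d$ and $b^da^d$. If $p<1$, use values of the form $(a,*)$, $(b,*)$, $(*,b)$, $(*,a)$. If $p=1$ and the sequences are not identical, then $(a,b)$ and $(b,a)$ are possible for some $a\ne b$, and we use these.

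Take $T_0=\lceil\ln^2m\rceil$. For large $m$, there is room in $(0,m]$ for at least $m/(5\ln^2m)$ disjoint cells. They satisfy $G(x,\xi,T_0)$ independently, each with probability at least $e^{-4C_2d}\ge m^{-1/2}$. By Lemma~\ref{lem:E}, the probability that $E(k,T)$ fails for some $0\le k\le m$ and $T>T_0$ is $O(me^{-c_0T_0})$. So, with probability $1-o(m^{-\beta})$, the event $G(x,\xi,\infty)$ occurs in some cell.

On this event, take an optimal alignment. Between its two related pairs from Lemma~\ref{lem:key}, the words have the form $Va^db^dV'$ and $Vb^da^dV'$. A common prefix or suffix can always be matched in an optimal alignment, so their LCS has length $|V|+d+|V'|$. It is attained by matching $V$, $V'$ and either the two blocks $a^d$ or the two blocks $b^d$.

Thus, in the coordinates without blanks, there are two optimal alignments whose pairs of some rank $t$ are $(i,j+d)$ and $(i+d,j)$. The $t$th pair $z$ of the highest alignment then has $z_1\le i$ and $z_2\ge j+d$. The pairs of the lowest alignment have second coordinate at most $j$ up to rank $t$, and first coordinate at least $i+d$ from rank $t$ on. All of them are at distance at least $d$ from $z$, so $h_m\ge d$. \qed

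\subsection{The end of sequences with fixed length}

\begin{proposition}\label{prop:end}
Assume $\gR>\gamma$ and $p<1$. For sequences of fixed length $n$, there is no constant $C$ with $P(s>C\ln n)=o(1/n)$.
\end{proposition}

\begin{proof}
Suppose there is one, and put $w=C\ln(2n)$. We apply Lemma~\ref{lem:end} to the sequences without blanks. With probability tending to one, all intervals $(0,n']$ with $n\le n'\le2n$ are $w$-good for these sequences.

Let $z$ be the $(\lfloor w\rfloor+1)$th uniqueness point of $(0,n]$, counted from the end. Its coordinates are smaller than $n+1-w$ and at least $n+1-w(w+1)$. By Lemma~\ref{lem:end}, $z$ is also a uniqueness point of $(0,2n]$. By Theorem~\ref{main1} for length $2n$, with probability tending to one there is then a related pair within $O(\ln^2n)$ of $(n,n)$. It follows that $a^x(n)-a^y(n)=o_P(\sqrt n)$. But for $p<1$ this difference is a sum of $n$ i.i.d.\ centered variables with finite positive variance, which contradicts the central limit theorem.
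\end{proof}

\section{Proof of Theorem \ref{main3}}\label{sec:nec}

Let $\gR=\gamma$, and suppose that $P(s_m>C\ln m)=O(m^{-1-\beta})$ for some $C$ and some $\beta>0$. We shall reach a contradiction.

First we pass to ancestor coordinates. Let $C'$ be large. By Hoeffding's inequality, except with probability $O(n^{-1-\beta})$, any $\lfloor C'\ln n\rfloor$ consecutive sites of $(0,n]$ carry more than $C\ln n$ letters of each sequence. Therefore, for some $D'$ and all $n\ge2$,
\begin{equation}\label{good}
P\bigl(\text{a given interval of $n$ sites is not $(C'\ln n)$-good}\bigr)\le D'n^{-1-\beta}.
\end{equation}
From now on $m\to\infty$ and $w=\lceil C'\ln(2m)\rceil$. Fix $\eta\in(0,1]$ so small that $\kappa^{-\eta w}\le m^{\beta/2}$ for large $m$.

\subsection*{Uniqueness points survive distant changes}

\begin{lemma}\label{lem:local}
Assume \eqref{good} and fix $N$. For each $m$, let $k_0<\cdots<k_N$ be deterministic sites with $|k_i|=O(w)$ and $k_i-k_{i-1}\ge w$. Let $S$ be a deterministic set of at most $\eta w$ sites, disjoint from all the intervals $(k_i-2w,k_i+2w]$. Let $U'$ be a random sequence of possible values that agrees with $U$ outside $S$, and denote its LCS lengths by $L'$. Then
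\begin{equation}\label{add}
L'[k_0,k_N]=\sum_{i=1}^NL'[k_{i-1},k_i]+o_P(w).
\end{equation}
\end{lemma}

\begin{proof}
Let $k$ be one of the $k_i$, and put $m_0=\lfloor\sqrt{\ln m}\rfloor$.

\emph{Step 1. With probability tending to one, $(-m,m]$ has a uniqueness point for $U$ within distance $m_0$ of $(k,k)$.}
Let $A_{2m_0}=(k-m_0,k+m_0]$. Obtain $A_{n+1}$ from $A_n$ by adding a missing site of $(-m,m]$ nearest to $k+\frac12$, until $A_{2m}=(-m,m]$. The site added to $A_n$ is at distance at least $n/2$ from $k+\frac12$. The bound \eqref{good} is summable and $m_0\to\infty$. So, with probability tending to one, every $A_n$ is $(C'\ln n)$-good.

In that case $A_{2m_0}$ has at least $2\sqrt{m_0}+3$ uniqueness points. They increase strictly in both coordinates. Hence one of them, $z$, has both coordinates within $m_0-\sqrt{m_0}$ of $k+\frac12$. For large $m_0$,
\[
n/2-m_0+\sqrt{m_0}>C'\ln(n+1)\qquad\text{for all }n\ge2m_0 .
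\]
By Lemma~\ref{lem:end}, $z$ is a uniqueness point of every $A_n$.

\emph{Step 2. With probability tending to one, $z$ is also a uniqueness point of $(-m,m]$ for $U'$.}
Let $U''$ equal $U'$ at the sites up to $k$ and $U$ at the sites after $k$. We pass from $U$ to $U'$ in four stages, removing or adding one site at a time.
\begin{enumerate}
\item With the sequence $U$, shrink $(-m,m]$ to $(k-2w,m]$. There $U=U''$.
\item With $U''$, extend this interval back to $(-m,m]$.
\item With $U''$, shrink $(-m,m]$ to $(-m,k+2w]$. There $U''=U'$.
\item With $U'$, extend this interval back to $(-m,m]$.
\end{enumerate}
This involves $O(m)$ intervals, each with between $m/2$ and $2m$ sites.

Both $U'$ and $U''$ agree with $U$ outside $S$ and take possible values on $S$. Their laws are therefore at most $\kappa^{-|S|}\le m^{\beta/2}$ times the law of $U$. By \eqref{good}, all the intervals are $w$-good for the respective sequences, except with probability $O(m\cdot m^{\beta/2}\cdot m^{-1-\beta})=o(1)$. Each site removed or added is at distance at least $2w-m_0>w$ from the coordinates of $z$. Lemma~\ref{lem:end} proves the claim.

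So, with probability tending to one, a geodesic for $U'$ passes through points $z_i$ within $m_0$ of $(k_i,k_i)$, for $0\le i\le N$. Then $L'(z_0,z_N)=\sum_iL'(z_{i-1},z_i)$. Since $m_0=o(w)$, \eqref{lip} gives \eqref{add}.
\end{proof}

\subsection*{Duplicated segments}

To \emph{duplicate} $I=(a,a+r]$ with shift $t\ge r$ means to set
\[
U'_{i+t}=(\tY_i,\tX_i),\qquad i\in I .
\]
Only the sites of $I+t$ change, and the new values are possible by symmetry. The $X$-word on $I$ now equals the $Y$-word on $I+t$. For $r=O(w)$, therefore,
\begin{equation}\label{gain}
L'\bigl((a,a+t),(a+r,a+t+r)\bigr)=pr+o_P(w).
\end{equation}
This exceeds the usual rate $\lambda_0$ by $g:=p-\lambda_0=p(1-\gamma)>0$ per site.

On the other hand, consider a set of sites that does not contain both $i$ and $i+t$ for any $i\in I$. On such a set $U'$ has the same law as $U$, so \eqref{lln} applies there. We now choose duplications that violate \eqref{add}. There are two cases.

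\paragraph{Case $\sigma=0$.} Let $r=\lfloor\eta w\rfloor$ and $t=6w+r$. Duplicate $I=(-3w-r,-3w]$ with shift $t$, so that $S=(3w,3w+r]$. Take $(k_0,k_1,k_2)=(-\ell,0,\ell)$, where $\ell=Bw$ and $B\ge7$ is a fixed integer. Lemma~\ref{lem:local} applies. On each of $(-\ell,0]$ and $(0,\ell]$ the sequence $U'$ has the law of $U$, so
\begin{equation}\label{up1}
L'[-\ell,\ell]=2\lambda_0\ell+o_P(w).
\end{equation}

Now consider paths through $u=(-3w-r,3w)$ and $v=(-3w,3w+r)$. The part before $u$ uses no site of $S$, and the part after $v$ uses no site of $I$. So \eqref{lln} applies to both parts, and \eqref{gain} applies between $u$ and $v$. With $\tau=t/(2\ell-r)$,
\begin{align*}
L'[-\ell,\ell]&\ge2\varphi(\ell-3w-r,\ \ell+3w)+pr-o_P(w)\\
&=2\lambda_0\ell+gr-t\,\frac{\psi(\tau)}{\tau}-o_P(w).
\end{align*}
Here $t\le7w$ and $\tau\le7/(2B-1)$. Since $\sigma=0$, we can choose $B$ so that $7\psi(\tau)/\tau\le g\eta/2$. The lower bound is then at least $2\lambda_0\ell+g\eta w/2-o_P(w)$, which contradicts \eqref{up1}.

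\paragraph{Case $\sigma>0$.} Leaving the diagonal now has a linear cost. We use several duplications, each too short to pay this cost alone. Put
\[
N=\Bigl\lceil\frac{12}{g\sigma}\Bigr\rceil,\qquad b=\Bigl\lfloor\frac{\eta w}{3N}\Bigr\rfloor,\qquad t=3b,\qquad r=\Bigl\lfloor\frac{\sigma b}2\Bigr\rfloor .
\]
Let $k_i=6wi$ for $0\le i\le N$. For $1\le i\le N$, duplicate $I_i=(k_{i-1}+3w,\ k_{i-1}+3w+r]$ with shift $t$. Since $Nr\le\eta w$ and $t+r<w$, Lemma~\ref{lem:local} applies. Note that $U'$ has the law of $U$ on any $t$ consecutive sites.

We claim that for each $i$,
\begin{equation}\label{up2}
L'[k_{i-1},k_i]\le6\lambda_0w+o_P(w).
\end{equation}
Take a geodesic for the left side. Suppose first that it has a vertex $y$ with $|y_1-y_2|\ge b$. At most $2r$ symbols in $(k_{i-1},k_i]$ were changed. By \eqref{lln} and \eqref{support}, the number of aligned pairs is at most
\[
L((k_{i-1},k_{i-1}),y)+L(y,(k_i,k_i))+2r\le6\lambda_0w-\sigma b+2r+o_P(w),
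\]
and $2r\le\sigma b$.

Suppose next that all its vertices satisfy $|y_1-y_2|<b$. Cut it at vertices with first coordinates $k_{i-1}+b,k_{i-1}+2b,\ldots$. The number of pieces is bounded as $m\to\infty$. The piece starting at first coordinate $x$ lies in the deterministic square $[x-b,x+2b]^2$, which involves only $t$ consecutive sites. So \eqref{lln} holds for $U'$ in this square. By \eqref{support}, a piece from $y$ to $y'$ has at most $\lambda_0\|y'-y\|_1/2+o_P(w)$ pairs. Adding these bounds proves \eqref{up2}.

Together, \eqref{add} and \eqref{up2} give
\begin{equation}\label{up3}
L'[0,6Nw]\le6N\lambda_0w+o_P(w).
\end{equation}

For a lower bound we follow the line $j=i+t$. Partition $(0,6Nw-t]$ into $I_1,\ldots,I_N$ and a bounded number of further intervals, each with at most $t$ sites. For each interval $I$ of the partition, align the $X$-word of $U'$ on $I$ with its $Y$-word on $I+t$. Each $I_i$ contributes $pr+o_P(w)$, by \eqref{gain}.

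For any other $I$, the $X$-word is i.i.d.\ with law $\mu$ and is determined by the $U_k$ with $k\le\max I$. The interval $I+t$ lies to the right of $I$ and contains no changed site. So the two words are independent, and they contribute $\lambda_0|I|+o_P(w)$. Since $gNr\ge2t-O(1)$ and $\lambda_0\le1$,
\[
L'[0,6Nw]\ge\lambda_0(6Nw-t)+gNr-o_P(w)\ge6N\lambda_0w+t-o_P(w).
\]
As $t/w\to\eta/N>0$, this contradicts \eqref{up3}. The proof of Theorem~\ref{main3} is complete. \qed

\end{document}
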